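\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\de}{\,\mathrm{d}}

\title[Exact regions in higher dimensions]{Exact regions determined by Blomqvist's beta, Spearman's footrule and Kendall's tau in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

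\begin{abstract}
For every $d\ge3$ we find the exact region of Blomqvist's beta, Spearman's footrule and Kendall's tau over all $d$-copulas, with beta and the footrule taken in their lower-orthant versions.
The region is explicit and convex but, unlike in dimension two, it is not cut out by its planar projections.
We derive it from the exact range of Kendall's tau over the $d$-copulas with an arbitrary prescribed diagonal section.
We then consider the symmetrized footrule of \'Ubeda-Flores and prove that its exact region with Kendall's tau is a quadrilateral in every square dimension $d=m^2$ with $m\ge750$.
One of its sides is a sharp Diaconis--Graham inequality for $d$ rankings, in which the classical factor $2$ becomes $4m/(m+2)$.
For the other dimensions we give inner and outer quadrilaterals, which show that the optimal factor is $4-8/\sqrt d+O(1/d)$ as $d\to\infty$.
\end{abstract}

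\maketitle

\section{Introduction}

Different rank correlation coefficients describe the same dependence structure, so their values restrict one another.
The exact region of a family of coefficients, that is, the set of their jointly attainable values, contains all such restrictions.
For two random variables many exact regions are now known.
Agreement is, however, often measured among more than two variables or rankings.
In this paper we ask what becomes of the relations between Blomqvist's beta, Spearman's footrule and Kendall's tau in that setting.

Let $\II\coloneqq[0,1]$, $d\ge2$ and $n\coloneqq d-1$.
We write $\CC_d$ for the set of \emph{$d$-copulas}, the distribution functions of random vectors $\UU=(U_1,\dots,U_d)$ whose coordinates are uniform on $\II$, and $\delta_C(t)\coloneqq C(t,\dots,t)$ for the \emph{diagonal section} of $C\in\CC_d$.
Multivariate Kendall's tau \cite{Joe,Nels} and the lower-orthant versions of Blomqvist's beta \cite{Nels} and Spearman's footrule \cite{Deca} are
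\[
\tau(C)\coloneqq\frac{2^d\int_{\II^d}C\de C-1}{2^{d-1}-1},\qquad
\beta(C)\coloneqq\frac{2^d\delta_C(\frac12)-1}{2^{d-1}-1},\qquad
\phi(C)\coloneqq\frac{2(d+1)\int_0^1\delta_C-2}{d-1}.
\]
The \emph{symmetrized footrule} of \'Ubeda-Flores \cite{Ubed}, see also \cite{GeNeBG}, is $\psi(C)\coloneqq\frac12(\phi(C)+\phi(\widehat C))$, where $\widehat C$ is the copula of $(1-U_1,\dots,1-U_d)$.
For $d=2$ these are the usual coefficients, and $\psi=\phi$.
Our formulas are shortest in the coordinates
\begin{align*}
b(C)&\coloneqq1-2\delta_C(\tfrac12), & f(C)&\coloneqq1-2\int_0^1\delta_C(t)\de t,\\
k(C)&\coloneqq1-2\int_{\II^d}C\de C, & r(C)&\coloneqq\tfrac12\bigl(f(C)+f(\widehat C)\bigr)=\EX\bigl[\max_iU_i-\min_iU_i\bigr],
\end{align*}
from which the coefficients are recovered by
\begin{equation}\label{eq:coordinates}
(1-\beta,\,1-\tau)=\frac{2^{d-1}}{2^{d-1}-1}\,(b,k),\qquad
(1-\phi,\,1-\psi)=\frac{d+1}{d-1}\,(f,r).
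\end{equation}
The number $k(C)$ is the probability that two independent copies of $\UU$ are incomparable in the coordinatewise order.

For $d=2$, the inequalities of Diaconis and Graham \cite{DiGr} take the form $r\le k\le2r$, and Kokol Bukov\v sek and Stopar \cite{KoBuSt} proved that they describe the exact $(\phi,\tau)$-region.
The $(\tau,\rho)$-region, where $\rho$ is Spearman's rho, was found in \cite{ScPaTr}, the $(\beta,\phi)$-region in \cite{KoBuKoMoOm}, and the last two pairs of classical coefficients were settled in \cite{AnRo,AnRoSt}.
Triples are studied, for instance, in \cite{KoBuLaMoSt,FT}.
Our starting point is the theorem of Ferbar Tratar et al.\ \cite{FT} that the bivariate $(\beta,\phi,\tau)$-region is cut out by the $(\beta,\phi)$- and $(\phi,\tau)$-regions, so that $\beta$ says nothing about $\tau$ when $\phi$ is known.
All of these results are bivariate.
For $d\ge3$ the copulas with extreme Kendall's tau were characterized in \cite{FuMcSc}, but we know of no published exact region involving Kendall's tau over $\CC_d$.

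By \eqref{eq:coordinates}, finding the $(\beta,\phi,\tau)$-region amounts to finding
\[
\Omega_d\coloneqq\{(b(C),f(C),k(C))\mid C\in\CC_d\}.
\]
For $d\ge3$, and with $x_+\coloneqq\max\{x,0\}$, its boundary is described by
\begin{equation}\label{eq:boundary}
\begin{aligned}
f_-(b)&\coloneqq\frac{d\,b^2}{4n}, & k_1(b)&\coloneqq1-\tfrac12(1-b)(1-nb)_+,\\
f_+(b)&\coloneqq\frac{n+d\,b-b^2}{2d},\qquad & k_2(b,f)&\coloneqq d\,f-\frac{d^2(d-2)}{4n^2}\,(b-\eta)^2,
\end{aligned}
\end{equation}
where
\[
\eta=\eta(b,f)\coloneqq\min\Biggl\{b,\ \frac{n-b}{d(d-2)},\ \sqrt{\frac{4n\,(f-f_-(b))}{d(d-2)}}\Biggr\}.
\]

\begin{theorem}[Exact $(\beta,\phi,\tau)$-region]\label{thm:main}
For every $d\ge3$,
\[
\Omega_d=\bigl\{(b,f,k)\mid 0\le b\le1,\ f_-(b)\le f\le f_+(b),\ f\le k\le\min\{k_1(b),k_2(b,f)\}\bigr\}.
\]
Every point of $\Omega_d$ is attained by an exchangeable copula.
\end{theorem}

Thus one half of the phenomenon found in \cite{FT} survives in higher dimensions.
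When $\phi$ is fixed, $\beta$ never changes the largest value of $\tau$, but for every $d\ge3$ it can raise the smallest one.
For $d=3$, for example, $\phi=\frac14$ allows every $\tau\in[-\frac13,\frac12]$, and adding the information $\beta=-\frac13$ leaves only $\tau\in[\frac14,\frac12]$.

Both $\beta$ and $\phi$ are functionals of the diagonal section, and we obtain Theorem~\ref{thm:main} by determining what the whole diagonal section says about $\tau$.
For a continuous function $e$ on $\II$ let
\begin{equation}\label{eq:envelope}
\tilde e(t)\coloneqq\min_{t\le s\le1}\Bigl(e(s)+\frac{s-t}{n}\Bigr).
\end{equation}

\begin{theorem}[Kendall's tau for a given diagonal]\label{thm:diagonal}
Let $d\ge2$, let $\delta$ be the diagonal section of a $d$-copula and let $e(t)\coloneqq t-\delta(t)$. Then
\[
\{k(C)\mid C\in\CC_d,\ \delta_C=\delta\}=\Bigl[\,2\int_0^1e(t)\de t,\ 2d\int_0^1\tilde e(t)\de t\,\Bigr],
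\]
and every value in this interval is attained by an exchangeable copula.
\end{theorem}

The slopes of $e$ are at least $-n$, and $\tilde e=e$ exactly when they are at least $-1/n$.
These two bounds agree only for $d=2$.
In that case the interval is $[f,2f]$, with endpoints given by the diagonal copula and the Bertino copula \cite{FrNe97,FrNe02}, which explains the result of \cite{FT}.

The symmetrized footrule behaves quite differently.
Put
\begin{gather*}
\Sigma_d\coloneqq\{(r(C),k(C))\mid C\in\CC_d\},\qquad \kappa_m\coloneqq\frac{4m}{m+2},\\
Q_d(\kappa)\coloneqq\bigl\{(r,k)\mid 0\le r\le1-\tfrac1d,\ r\le k\le\min\{1,\kappa r\}\bigr\}.
\end{gather*}
The best factor in an inequality $k\le\kappa f$ is $d$, see Corollary~\ref{cor:projections}.
In contrast, the best factor in $k\le\kappa r$ stays below $4$.

\begin{theorem}[The $(\psi,\tau)$-region]\label{thm:symmetric}
\leavevmode
\begin{enumerate}
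\item[(a)] If $d=m^2$ for an integer $m\ge750$, then $\Sigma_d=Q_d(\kappa_m)$.
\item[(b)] If $d=m^2$ for an integer $m\ge2$, then $(r,1)\in\Sigma_d$ if and only if $1/\kappa_m\le r\le1-\frac1d$.
\item[(c)] If $d\ge4$, $m=\lfloor\sqrt d\rfloor$ and $m'=\max\{750,\lceil\sqrt d\,\rceil\}$, then $Q_d(\kappa_m)\subseteq\Sigma_d\subseteq Q_d(\kappa_{m'})$.
\item[(d)] $\Sigma_3=Q_3(2)$.
\end{enumerate}
\end{theorem}

The hardest step in the paper is the inequality $k\le\kappa_mr$ in~(a).
We prove it for finite rankings, by splitting it into a family of problems on covering a square by $d$ rectangles of small perimeter, a question studied by Alon and Kleitman \cite{AlKl}.
Our coverings are only approximate, and the work lies in absorbing their defects without any loss.
Copulas attaining equality are obtained by arranging the $d$ coordinates in an $m\times m$ array.

Section~\ref{sec:prelim} contains notation and auxiliary results.
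Theorem~\ref{thm:diagonal} is proved in Section~\ref{sec:diagonal}, and Theorem~\ref{thm:main} with its consequences in Section~\ref{sec:proof}.
Section~\ref{sec:DG} is devoted to the inequality for rankings, and Section~\ref{sec:symmetric} completes the proof of Theorem~\ref{thm:symmetric}.
In Section~\ref{sec:conclusion} we discuss large dimensions and list what remains open.

\section{Preliminaries}\label{sec:prelim}

Integrals without limits are taken over $\II$.
A prime on a random variable denotes an independent copy, so that $\int_{\II^d}C\de C=\PP(\UU\le\UU')$.
The letter $V$ always stands for a uniform random variable on $\II$, and $F^{-1}(v)\coloneqq\min\{t\in\II\mid F(t)\ge v\}$ is the quantile function of a continuous distribution function $F$ on $\II$.

Let $\EE$ be the set of Lipschitz functions $e\colon\II\to[0,\infty)$ with $e(0)=e(1)=0$ and $-n\le e'\le1$ almost everywhere, and let $\GG\subseteq\EE$ consist of those with $e'\ge-1/n$.
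Both sets are convex and closed under pointwise maxima.
The largest member of $\EE$ is $\min\{t,n(1-t)\}$, with integral $\frac n{2d}$.
The largest member of $\GG$ is $\Lambda(t)\coloneqq\min\{t,(1-t)/n\}$, with integral $\frac1{2d}$.

The diagonal section $\delta_C$ is the distribution function of $\max_iU_i$.
It is $d$-Lipschitz and satisfies $\delta_C(t)\le t$.
Hence $e_C(t)\coloneqq t-\delta_C(t)$ belongs to $\EE$, and
\begin{equation}\label{eq:bf}
b(C)=2e_C(\tfrac12)\in[0,1],\qquad f(C)=2\int e_C\in\bigl[0,1-\tfrac1d\bigr].
\end{equation}
Given $e\in\EE$, we use the notation
\begin{equation}\label{eq:F}
\delta(t)\coloneqq t-e(t),\qquad F_0(t)\coloneqq t+ne(t),\qquad F_*(t)\coloneqq\min_{t\le s\le1}F_0(s)=t+n\tilde e(t).
\end{equation}

\begin{lemma}[The envelope $\tilde e$]\label{lem:envelope}
Let $e\in\EE$. Then $F_*$ is a continuous distribution function on $\II$, the function $\tilde e$ is the largest member of $\GG$ below $e$, and
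\begin{equation}\label{eq:identity}
2\int F_*\de\delta-1=2d\int\tilde e.
\end{equation}
\end{lemma}

\begin{proof}
The function $F_*$ is nondecreasing, with $F_*(0)=0$ and $F_*(1)=1$.
Let $t_1<t_2$ and choose $s\ge t_1$ with $F_*(t_1)=F_0(s)$.
If $s\ge t_2$, then $F_*(t_2)=F_*(t_1)$, and otherwise $F_*(t_2)\le F_0(t_2)\le F_0(s)+d\,(t_2-s)$.
So $F_*$ is $d$-Lipschitz, and the slopes of $\tilde e$ lie in $[-1/n,1]$.
As $0\le\tilde e\le e$, we get $\tilde e\in\GG$.
If $g\in\GG$ and $g\le e$, then $g(t)\le g(s)+(s-t)/n$ for all $s\ge t$, so $g\le\tilde e$.

On the open set $\{e>\tilde e\}=\{F_0>F_*\}$ the function $F_*$ is locally constant, so $\tilde e'=-1/n$ there.
Since $\int ee'=\int\tilde e\tilde e'=0$, integration by parts gives
\[
\int(F_*-\delta)\de\delta=\int(e+n\tilde e)(1-e')=\int(e+n\tilde e)+n\int(e-\tilde e)\tilde e'=d\int\tilde e.
\]
This is \eqref{eq:identity}, because $\int\delta\de\delta=\frac12$.
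\end{proof}

We need one known coupling \cite[Theorem~2]{ArMoZi}.
Up to a change of scale, it is the joint law of the minimum and the maximum under a Bertino copula \cite{FrNe02}.

\begin{proposition}[Nested coupling]\label{prop:nested}
Let $F\ge G$ be continuous distribution functions on $\II$.
There exist random variables $X\le Y$ with distribution functions $F$ and $G$ such that $\PP(X\le s,\,Y>t)=\min_{[s,t]}(F-G)$ whenever $s\le t$.
\end{proposition}

With $h=F-G$ and $s<t<u$, this coupling satisfies
\[
\PP(X\le s,\ t<Y\le u)=\min_{[s,t]}h-\min_{[s,u]}h,\qquad
\PP(s<X\le t,\ Y>u)=\min_{[t,u]}h-\min_{[s,u]}h.
\]
At least one of these two numbers is zero.
Letting $s,t,u$ run over the rationals, we obtain
\begin{equation}\label{eq:noncrossing}
\PP(X<X'<Y<Y')=0.
\end{equation}

\section{Realizing the extreme values of Kendall's tau}\label{sec:diagonal}

In this section we fix $e\in\EE$ and use the notation \eqref{eq:F}.
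The first of our two extremal copulas is the one constructed by Jaworski \cite{Jawo}.

\begin{proposition}[Realizing the largest tau]\label{prop:largest}
There is an exchangeable $C\in\CC_d$ with $\delta_C=\delta$ and $k(C)=2\int e$.
\end{proposition}

\begin{proof}
The function $H(t)\coloneqq t+e(t)/n$ is a continuous distribution function with $H\ge\delta$, so $X\coloneqq H^{-1}(V)$ and $Y\coloneqq\delta^{-1}(V)$ satisfy $X\le Y$.
Choose $J$ uniformly from $\{1,\dots,d\}$, independently of $V$, and put $U_J\coloneqq Y$ and $U_i\coloneqq X$ for $i\ne J$.
The margins are uniform because $(\delta(t)+nH(t))/d=t$, and the resulting copula $C$ has diagonal section $\delta$.

Suppose that $U'_J>Y$.
If $J'=J$, then $V'>V$, and hence $\UU'\ge\UU$.
If $J'\ne J$, then $X'>Y$, and again $\UU'\ge\UU$.
Conversely, $\UU'\ge\UU$ implies $U'_J\ge Y$.
As $U'_J$ is uniform given $(V,J)$, we get $\PP(\UU\le\UU')=\EX[1-Y]=\int\delta$, so $k(C)=2\int e$.
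\end{proof}

\begin{proposition}[Realizing the smallest tau]\label{prop:smallest}
There is an exchangeable $C\in\CC_d$ with $\delta_C=\delta$, $k(C)=2d\int\tilde e$ and $r(C)=\int(e+n\tilde e)$.
\end{proposition}

\begin{proof}
Let $X\le Y$ be the nested coupling of $F_*\ge\delta$.
For $d\ge3$ we must place $d-2$ further coordinates between $X$ and $Y$.
Put
\[
H(t)\coloneqq\frac{d\cdot t-\delta(t)-F_*(t)}{d-2}=\delta(t)+\frac{F_0(t)-F_*(t)}{d-2}.
\]
This function is Lipschitz.
Almost everywhere on $\{F_0>F_*\}$ we have $H'=(d-\delta')/(d-2)\ge0$, and almost everywhere on $\{F_0=F_*\}$ we have $H'=\delta'\ge0$.
Thus $H$ is a distribution function and $H\ge\delta$.
Since $\delta(Y)$ is uniform, $Z\coloneqq H^{-1}(\delta(Y))$ has distribution function $H$, and $Z\le Y$.

We claim that $X\le Z$ almost surely.
Fix $t$ and choose $s\ge t$ with $F_*(t)=F_0(s)$.
Then $F_*(s)=F_*(t)$ and $H(s)=\delta(s)$.
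On the event $Z\le t<X$ we therefore have $Y\ge X>s$ almost surely, and so
\[
H(t)\ge\delta(Y)\ge\delta(s)=H(s)\ge H(t).
\]
The event $\delta(Y)=H(t)$ has probability zero.
Taking the union over rational $t$ proves the claim.

Let $\UU$ be a uniformly random rearrangement of $(X,Z,\dots,Z,Y)$.
Its margins are uniform by the definition of $H$.
For $d=2$ there is no $Z$, and the margins are uniform because $F_*(t)=F_0(t)=2t-\delta(t)$.
The copula $C$ of $\UU$ satisfies $\delta_C=\delta$ and $r(C)=\EX[Y-X]=\int(e+n\tilde e)$.

If $\UU\le\UU'$, then $X\le X'$ and $Y\le Y'$.
Ties between the two copies have probability zero, so \eqref{eq:noncrossing} gives $Y<X'$ almost surely on this event.
Conversely, $Y<X'$ implies $\UU\le\UU'$.
Hence $\PP(\UU\le\UU')=\int(1-F_*)\de\delta$, and \eqref{eq:identity} gives the value of $k(C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diagonal}]
Let $\delta_C=\delta$.
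We have $\PP(\UU\le\UU')\le\EX[1-\max_iU_i]=\int\delta$, that is, $k(C)\ge2\int e$.
Let $F$ be the distribution function of $\min_iU_i$.
Taking expectations in
\[
\#\{i\mid U_i\le t\}\ge\mathbf 1\{\min_iU_i\le t\}+n\,\mathbf 1\{\max_iU_i\le t\}
\]
gives $F\le F_0$, and hence $F\le F_*$ because $F$ is nondecreasing.
Therefore
\[
\PP(\UU\le\UU')\ge\PP(\max_iU_i<\min_iU_i')\ge\int(1-F_*)\de\delta,
\]
and $k(C)\le2d\int\tilde e$ by \eqref{eq:identity}.
The two bounds are attained by the copulas of Propositions~\ref{prop:largest} and~\ref{prop:smallest}.
Their convex combinations are exchangeable and have diagonal section $\delta$, and $k$ is a polynomial in the mixing weight.
So all intermediate values are attained as well.
\end{proof}

\section{Proof of the main result and some corollaries}\label{sec:proof}

By Theorem~\ref{thm:diagonal}, it remains to maximize $\int\tilde e$ when $e(\frac12)$ and $\int e$ are prescribed.

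\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $b\in[0,1]$ and put $q\coloneqq b/2$.
The smallest and the largest $e\in\EE$ with $e(\frac12)=q$, and the largest $g\in\GG$ with $g(\frac12)\le q$, are respectively
\begin{align*}
T(t)&\coloneqq\bigl(q+\min\{t-\tfrac12,\ n(\tfrac12-t)\}\bigr)_+,\\
T^*(t)&\coloneqq\min\bigl\{t,\ n(1-t),\ q+\max\{t-\tfrac12,\ n(\tfrac12-t)\}\bigr\},\\
G(t)&\coloneqq\min\bigl\{\Lambda(t),\ q+\max\{t-\tfrac12,\ (\tfrac12-t)/n\}\bigr\}.
\end{align*}
The set under $T$ is a triangle of height $q$ and base $qd/n$.
The sets under $T^*$ and $G$ arise from triangles of areas $\frac n{2d}$ and $\frac1{2d}$ by removing parallelograms of areas $\frac1d(\frac12-q)(\frac n2-q)$ and $\frac1d(\frac12-q)(\frac12-nq)_+$.
Thus
\begin{equation}\label{eq:areas}
2\int T=f_-(b),\qquad 2\int T^*=f_+(b),\qquad 2d\int G=k_1(b).
\end{equation}

For $y\in[0,q]$ let $t_y\coloneqq\frac12+(q-y)/n$, so that $T(t_y)=y$, and put
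\[
\ell_y(t)\coloneqq y-\frac{t-t_y}{n},\qquad g_y(t)\coloneqq\bigl(\min\{q+t-\tfrac12,\ \ell_y(t)\}\bigr)_+.
\]
We have $g_y\le T$ on $[0,t_y]$ and $g_y=(\ell_y)_+\ge T$ on $[t_y,1]$.
Moreover, $g_y=\ell_y$ wherever $g_y<T$.
The condition $\ell_y(1)\le0$ is equivalent to
\begin{equation}\label{eq:y}
2y\le\frac{n-b}{d(d-2)}.
\end{equation}
When it holds, $g_y\in\GG$, and the graphs of $T$ and $g_y$ bound two triangles, whose areas are
\begin{equation}\label{eq:triangles}
\int(T-g_y)_+=\frac{d(d-2)}{2n^2}(q-y)^2,\qquad \int(g_y-T)_+=\frac{d(d-2)}{2n}\,y^2.
\end{equation}
Indeed, the first triangle is spanned at $(\frac12,q)$ by the vectors $(q-y)(\frac1n,-1)$ and $-(q-y)\frac{n-1}n(1,1)$, and the second has height $y$ over a base of length $ny-y/n$ on the $t$-axis.

\emph{Necessity.}
Let $C\in\CC_d$ have the values $(b,f,k)$ and let $e=e_C$.
Then $T\le e\le T^*$ and $\tilde e\le G$.
By \eqref{eq:areas} and Theorem~\ref{thm:diagonal}, $f_-(b)\le f\le f_+(b)$ and $f\le k\le k_1(b)$.
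The function $\tilde e-T$ is nonpositive at $t_q=\frac12$ and nonnegative at $t_0$, so $\tilde e(t_y)=y$ for some $y\in[0,q]$.
Since $\tilde e\in\GG$, we have $\tilde e\le\ell_y$ on $[0,t_y]$ and $\tilde e\ge(\ell_y)_+$ on $[t_y,1]$.
In particular, \eqref{eq:y} holds.
Together with $e\ge\max\{T,\tilde e\}$, these inequalities give
\[
e-T\ge(g_y-T)_+\qquad\text{and}\qquad e-\tilde e\ge(T-g_y)_+.
\]
Integrating the first yields $f-f_-(b)\ge d(d-2)y^2/n$.
With \eqref{eq:y} and $2y\le b$, this shows that $2y\le\eta\le b$.
Integrating the second yields
\[
k\le2d\int\tilde e\le d\,f-\frac{d^2(d-2)}{4n^2}(b-2y)^2\le k_2(b,f).
\]

\emph{Sufficiency.}
Let $(b,f,k)$ satisfy the inequalities of the theorem and take $y=\eta/2$.
Then $g_y\in\GG$, $g_y\le G$ and, by \eqref{eq:triangles}, $2\int\max\{g_y,T\}\le f$.
By continuity, some convex combination $g$ of $g_y$ and $G$ satisfies $2\int\max\{g,T\}\le f$, where either $g=G$ or equality holds.
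In the first case $2d\int g=k_1(b)$.
In the second case, as $g\ge g_y$,
\[
2d\int g=d\,f-2d\int(T-g)_+\ge k_2(b,f).
\]
In both cases $2d\int g\ge k$.
The function $\max\{g,T\}$ lies in $\EE$ and equals $q$ at $\frac12$.
As $f\le f_+(b)$, some convex combination $e$ of this function and $T^*$ satisfies $2\int e=f$.
We have $e(\frac12)=q$ and $e\ge g$, so $\tilde e\ge g$ by Lemma~\ref{lem:envelope}.
Hence $2\int e\le k\le2d\int\tilde e$.
The function $t-e(t)$ is a diagonal section by Proposition~\ref{prop:largest}, and Theorem~\ref{thm:diagonal} provides an exchangeable copula with the values $(b,f,k)$.
\end{proof}

\begin{corollary}[Convexity and projections]\label{cor:projections}
For $d\ge3$ the region $\Omega_d$ is convex, and
\begin{align*}
\{(f(C),k(C))\mid C\in\CC_d\}&=\{(f,k)\mid0\le f\le1-\tfrac1d,\ f\le k\le\min\{1,d\,f\}\},\\
\{(b(C),k(C))\mid C\in\CC_d\}&=\{(b,k)\mid0\le b\le1,\ f_-(b)\le k\le k_1(b)\}.
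\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:envelope}, the functional $e\mapsto\int\tilde e$ is concave on $\EE$, so convexity follows from \eqref{eq:bf} and Theorem~\ref{thm:diagonal}.
Both inclusions ``$\subseteq$'' follow from Theorem~\ref{thm:main} and \eqref{eq:bf}.
For the converse we use Theorem~\ref{thm:diagonal} and convexity.
The four vertices of the first set are attained with $e=0$, $e=\Lambda$ and $e(t)=\min\{t,n(1-t)\}$.
The two bounds in the second set are attained with $e=T$ and $e=T^*\ge G$.
\end{proof}

\begin{example}\label{ex:ternary}
Let $d\ge3$ and $(b,f,k)=(1,\frac d{4n},1)$.
By Theorem~\ref{thm:main} and Corollary~\ref{cor:projections}, any two of these three values are attained by a common copula.
However, $\eta=0$ and $k_2(b,f)=d^2/(4n^2)<1$, so no copula attains all three.
For $d=3$ we have $\beta=-\frac13$ and $\phi=\frac14$, and the attainable values $k\in[\frac38,\frac9{16}]$ correspond to $\tau\in[\frac14,\frac12]$.
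\end{example}

\section{A Diaconis--Graham inequality for \texorpdfstring{$m^2$}{m2} rankings}\label{sec:DG}

Let $\pi_1,\dots,\pi_d$ be \emph{rankings} of a set of $N$ items, that is, bijections onto $\{1,\dots,N\}$.
A pair of items is \emph{disputed} if two of the rankings order it differently.
Let $K$ be the number of disputed unordered pairs and let
\[
S\coloneqq\sum_x\bigl(\max_i\pi_i(x)-\min_i\pi_i(x)\bigr).
\]
For $d=2$, the inequalities of \cite{DiGr} give $K\le S\le2K$.

\begin{proposition}[Disputed pairs and rank ranges]\label{prop:DG}
Let $d=m^2$ for an integer $m\ge2$.
If $m\ge750$, or if all pairs are disputed, then
\[
S\ge\Bigl(\frac12+\frac1m\Bigr)K-\frac N2.
\]
\end{proposition}

We start with a covering lemma.
For complete coverings it is the easy, square case of the problem in \cite{AlKl}, and we borrow from there the idea of counting the rectangles that meet a given line.
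What matters for us is that elements lying in very few uncovered pairs do not contribute to the error at all.

\begin{lemma}[Approximate coverings]\label{lem:cover}
Let $m\ge2$ be an integer and $\varepsilon\coloneqq(2m)^{-3}$.
Let $X$ and $Y$ be disjoint sets with $l\ge1$ elements each, and let $X_i\subseteq X$ and $Y_i\subseteq Y$ satisfy $|X_i|+|Y_i|\le P$ for $i=1,\dots,m^2$.
For $z\in X\cup Y$ let $D(z)$ be the number of pairs in $X\times Y$ that contain $z$ and lie in no $X_i\times Y_i$. Then
\[
l-\frac{mP}2\le\sum_{z\,:\,D(z)\ge\varepsilon l}\frac{D(z)}l.
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $E$ and put $\xi\coloneqq mP/(2l)$.
We must show that $E\ge l(1-\xi)$, and may assume that $\xi<1$.
Let $p_i\coloneqq|X_i|/l$, $q_i\coloneqq|Y_i|/l$ and $u_i\coloneqq|p_i-q_i|/2$.
Then $p_iq_i\le\xi^2/m^2-u_i^2$ and $\max\{p_i,q_i\}\le1/m+u_i$.
The proportion $\rho$ of uncovered pairs therefore satisfies
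\[
\rho\ge1-\sum_ip_iq_i\ge1-\xi+\sum_iu_i^2.
\]
Since $\sum_zD(z)/l=2\rho l$, we have $E\ge2(\rho-\varepsilon)l$.
If $\rho\ge2\varepsilon$, then $E\ge\rho l\ge l(1-\xi)$.

Now let $\rho<2\varepsilon=1/(4m^3)$, and let $j_z$ be the number of indices $i$ with $z\in X_i\cup Y_i$.
If $j_z\le m-1$, then the Cauchy--Schwarz inequality gives
\[
1-\frac{D(z)}l\le\sum_{i\,:\,z\in X_i\cup Y_i}\Bigl(\frac1m+u_i\Bigr)\le\frac{j_z}m+\sqrt{m\rho}\le\frac{j_z}m+\frac1{2m},
\]
so $D(z)/l\ge(m-j_z)/(2m)\ge\varepsilon$.
For all other $z$ we have $m-j_z\le0$.
Since $\sum_zj_z\le m^2P$, we conclude that $E\ge\sum_z(m-j_z)/(2m)\ge l-mP/2$.
\end{proof}

We now attach a forest to the rankings.
For each item $x$ choose an interval $I_x=[\alpha_x,\omega_x]$ with
\[
0<\min_i\pi_i(x)-\alpha_x<\tfrac12,\qquad 0<\omega_x-\max_i\pi_i(x)<\tfrac12,
\]
so that all $2N$ endpoints are distinct.
Let $A$ be the number of unordered pairs of items whose intervals intersect.
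The intervals of a disputed pair intersect, so $K\le A$.

Read the points $\alpha_x$ as opening brackets and the points $\omega_x$ as closing brackets, and match them in the usual way.
This produces $N$ closed intervals, called \emph{windows}, any two of which are nested or disjoint.
Every real number lies in as many windows as intervals $I_x$.
For a window $v$, let $s_v$ be the number of windows strictly containing $v$, and let $t_v$ be the number of windows contained in $v$, including $v$ itself.
The left endpoint of $v$ lies in the interior of exactly $s_v$ intervals $I_x$. Hence
\begin{equation}\label{eq:counts}
\sum_vs_v=A,\qquad\sum_vt_v=A+N,\qquad\sum_v|v\cap\mathbb Z|=S+N.
\end{equation}

The items that enter $v$ from the left and those that leave it to the right form the disjoint sets
\[
X_v\coloneqq\{x\mid\alpha_x\notin v,\ \omega_x\in v\},\qquad Y_v\coloneqq\{y\mid\alpha_y\in v,\ \omega_y\notin v\}.
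\]
The window $v$ contains $t_v$ brackets of each kind.
So $X_v$ and $Y_v$ have the same size $l_v$, exactly $t_v-l_v$ items satisfy $I_x\subseteq v$, and
\[
l_v\le h_v\coloneqq\min\{s_v,t_v\}.
\]
Let $X_{v,i}$ and $Y_{v,i}$ consist of the items $z$ of $X_v$ and $Y_v$ with $\pi_i(z)\in v$, and put $P_v\coloneqq\max_i(|X_{v,i}|+|Y_{v,i}|)$.
Each $\pi_i$ is injective, so $|v\cap\mathbb Z|\ge t_v-l_v+P_v$.
By \eqref{eq:counts},
\begin{equation}\label{eq:windows}
S\ge A-\sum_v(l_v-P_v).
\end{equation}

Call an ordered pair \emph{bad} if it is not disputed and lies in $X_v\times Y_v$ for some $v$.
If $(x,y)\in X_v\times Y_v$ is disputed, then $\alpha_y<\pi_i(y)<\pi_i(x)<\omega_x$ for some $i$, and so $(x,y)\in X_{v,i}\times Y_{v,i}$.
Thus the $d$ rectangles $X_{v,i}\times Y_{v,i}$ cover $X_v\times Y_v$ except possibly for bad pairs.

\begin{lemma}[Counting bad pairs]\label{lem:bad}
Let $\Delta\coloneqq A+N-2\sum_vh_v$.
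The number $B$ of bad pairs satisfies $B\le A-K+2\Delta$.
\end{lemma}

The proof shows in particular that $\Delta\ge0$.
Up to a term of order $N$, this inequality alone also follows from the theorem of Linial and Shoshani on cuts in posets \cite{LiSh}.

\begin{proof}
A bad pair $(x,y)$ has $\alpha_x<\alpha_y$, so at most $A-K$ bad pairs have intersecting intervals.
We show that at most $2\Delta$ bad pairs have $\omega_x<\alpha_y$.

Number the windows by increasing right endpoint, and let $p(v)$ be the position of $v$.
The windows contained in $v$ have the positions $p(v)-t_v+1,\dots,p(v)$.
Call a pair $(c,c')$ of windows \emph{close} if $c$ lies entirely to the left of $c'$, some window contains both, and the smallest such window $u$ satisfies $p(c')-p(c)\le s_u$.

\emph{Step 1: there are at most $\Delta$ close pairs.}
For a window $c$, let $j_c$ be the number of windows $v\supseteq c$ with $p(v)-p(c)<s_v$.
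Each $v$ is counted for exactly $h_v$ windows $c$.
Hence $\Delta=\sum_c\sigma_c$, where $\sigma_c\coloneqq s_c+1-2j_c$.
It suffices to show that $c$ is the first entry of at most $\sigma_c$ close pairs.

Put $s=s_c$.
If $s=0$, then $\sigma_c=1$ and there is no such pair, so let $s\ge1$.
Let $c=v_0\subset v_1\subset\dots\subset v_s$ be the windows containing $c$, and let $\nu_j$ be the number of windows in $v_j$ that lie entirely to the right of $c$.
Then $s_{v_j}=s-j$ and $p(v_j)-p(c)=j+\nu_j$.
So $v_j$ is counted in $j_c$ exactly when $2j+\nu_j<s$.
As $\nu_j$ is nondecreasing and $\nu_0=0$, this happens exactly for $0\le j\le j_c-1$, and
\[
0\le\nu_j\le\nu_{j_c-1}\le s-1-2(j_c-1)=\sigma_c\qquad\text{for }j<j_c.
\]
Suppose that $c$ is the first entry of $L\ge1$ close pairs.
Let $(c,c')$ be the one with the largest $p(c')$, and let $v_j$ be the smallest window containing $c$ and $c'$.
The $L$ partners of $c$ and the windows $v_1,\dots,v_{j-1}$ are distinct and have positions in $(p(c),p(c')]$.
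Hence $L\le\nu_j$ and $L+j-1\le s-j$.
The first inequality gives $L\le\sigma_c$ if $j<j_c$, and the second gives $L\le\sigma_c$ if $j\ge j_c$.

\emph{Step 2: comparison with close pairs.}
Let $(x,y)\in X_v\times Y_v$ with $\omega_x<\alpha_y$.
The window $c$ ending at $\omega_x$ and the window $c'$ starting at $\alpha_y$ are disjoint and contained in $v$.
Let $u\subseteq v$ be the smallest window containing both, and note that $(x,y)\in X_u\times Y_u$.
We assign the pair $(x,y)$ to the largest window $w$ with $c\subseteq w\subsetneq u$.

Now fix $w$.
It determines $u$ as the smallest window strictly containing it.
Let $t'$ be the number of windows in $u$ to the right of $w$.
As $l_u\le s_u$, at most $aa'$ pairs are assigned to $w$, where $a\coloneqq\min\{t_w,s_u\}$ and $a'\coloneqq\min\{t',s_u\}$.
For $1\le i\le a$ and $1\le j\le a'$, the window at position $p(w)+1-i$ lies in $w$, and the window at position $p(w)+j$ lies in $u$ to the right of $w$.
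These two windows form a close pair if $i+j\le s_u+1$.
At least one of $(i,j)$ and $(a+1-i,a'+1-j)$ satisfies this condition, so we obtain at least $aa'/2$ close pairs.
Each of them determines $w$.
Summing over $w$ and applying Step~1 finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:DG}]
Put $\theta\coloneqq2/m\le1$. We claim that
\begin{equation}\label{eq:claim}
\sum_v(l_v-P_v)\le(1-\theta)\sum_vh_v+\frac{1-\theta}4\,B.
\end{equation}
Apply Lemma~\ref{lem:cover} to $X_v$ and $Y_v$, and denote the resulting quantities $D(z)$ and right-hand side by $D_v(z)$ and $E_v$.
If $l_v=0$, put $E_v\coloneqq0$.
Then $\theta l_v-P_v\le\theta E_v$, and so
\begin{equation}\label{eq:local}
l_v-P_v\le(1-\theta)h_v+\theta E_v.
\end{equation}
If all pairs are disputed, then every $E_v$ vanishes and \eqref{eq:claim} follows.

Let $m\ge750$.
Call $v$ \emph{full} if $l_v>(1-\theta)h_v$.
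For the other windows, \eqref{eq:local} holds trivially without the term $\theta E_v$, so we only need to sum $E_v$ over the full windows.
Fix an item $x$, and let $B_x$ be the number of bad pairs with first entry $x$.
Define a nonincreasing function by $\Phi(t)\coloneqq\min\{1,B_x/t\}$ for $0<t\le B_x/\varepsilon$, and $\Phi(t)\coloneqq0$ for larger $t$.
If $v$ is full and $x\in X_v$, then $D_v(x)\le\min\{l_v,B_x\}$.
So the contribution of $x$ to $E_v$ is at most $\Phi(l_v)\le\Phi((1-\theta)h_v)$.

The windows with $x\in X_v$ all contain $\omega_x$ and therefore form a chain.
Along a chain both $s_v$ and $t_v$ are strictly monotone, so $h_v$ takes each positive integer value at most twice.
The contributions of $x$ as a member of the sets $X_v$ thus add up to at most
\[
2\sum_{j\ge1}\Phi\bigl((1-\theta)j\bigr)\le\frac2{1-\theta}\int_0^\infty\Phi(t)\de t=\frac{2\,(1+3\ln(2m))}{1-\theta}\,B_x.
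\]
The same argument applies to the members of the sets $Y_v$, with second entries of bad pairs. Hence
\[
\theta\sum_{v\text{ full}}E_v\le\frac{4\theta\,(1+3\ln(2m))}{1-\theta}\,B.
\]
This proves \eqref{eq:claim} provided that $32(1+3\ln(2m))/m\le(1-2/m)^2$.
For $m=750$ the left side is below $0.98$ and the right side is above $0.99$.
The left side decreases in $m$ and the right side increases, so \eqref{eq:claim} holds for all $m\ge750$.

Finally, \eqref{eq:windows}, \eqref{eq:claim} and Lemma~\ref{lem:bad} give
\begin{align*}
S&\ge A-\frac{1-\theta}2(A+N-\Delta)-\frac{1-\theta}4(A-K+2\Delta)\\
&=\frac{1+\theta}2K+\frac{1+3\theta}4(A-K)-\frac{1-\theta}2N\ \ge\ \frac{1+\theta}2K-\frac N2.\qedhere
\end{align*}
\end{proof}

\begin{remark}
For $m\ge750$ the term $N/2$ can be dropped.
Replace each item by $j$ copies, ranked consecutively and in the same order by all rankings.
This multiplies $K$ and $S$ by $j^2$ and $N$ by $j$.
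Letting $j\to\infty$ gives $K\le\frac{2m}{m+2}S$ for any $m^2$ rankings.
\end{remark}

\section{Realizing the region \texorpdfstring{$\Sigma_d$}{Sigma}}\label{sec:symmetric}

The next family shows that Proposition~\ref{prop:DG} has the best possible factor.

\begin{proposition}[Array copulas]\label{prop:array}
Let $m_1,m_2\ge2$ be integers and $a\in[0,1]$. There is a copula $C\in\CC_{m_1m_2}$ with $k(C)=1$ and
\[
r(C)=\frac{a^2+(1-a)^2}2+a(1-a)\Bigl(\frac1{m_1}+\frac1{m_2}\Bigr).
\]
\end{proposition}

\begin{proof}
Arrange the coordinates in an array with $m_1$ rows and $m_2$ columns.
Split $\II$, from left to right, into intervals $J_1,J_2,J_3,J_4$ of lengths
\[
a\Bigl(1-\frac1{m_1}\Bigr),\qquad\frac{1-a}{m_2},\qquad\frac a{m_1},\qquad(1-a)\Bigl(1-\frac1{m_2}\Bigr),
\]
and let $\lambda_i$ be the nondecreasing affine map of $\II$ onto $J_i$.
With probability $a$, choose a row uniformly at random, and set its entries to $\lambda_3(1-V)$ and all other entries to $\lambda_1(V)$.
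With probability $1-a$, choose a column uniformly at random, and set its entries to $\lambda_2(V)$ and all other entries to $\lambda_4(1-V)$.
All choices are independent of $V$.
Each coordinate falls into $J_i$ with probability $|J_i|$ and is then uniform there, so we obtain a copula $C$.
Comparing midpoints gives
\[
r(C)=a\Bigl(\frac a2+\frac{1-a}{m_2}\Bigr)+(1-a)\Bigl(\frac{1-a}2+\frac a{m_1}\Bigr).
\]

Consider two independent copies.
If they use the same row or the same column, then they are almost surely incomparable, since some entries increase with $V$ and the others decrease.
If they use different rows, then each is the larger one in its own row.
If they use different columns, then each is the smaller one in its own column.
If the first uses a row and the second a column, then the first is larger in the common cell and smaller outside that column.
Hence $k(C)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
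Repeating a coordinate of $\UU$ changes neither $r$ nor $k$, so $\Sigma_d\subseteq\Sigma_{d+1}$ for all $d$.

\emph{Outer bounds.}
We have $k(\widehat C)=k(C)$.
Applying \eqref{eq:bf} and Theorem~\ref{thm:diagonal} to $C$ and $\widehat C$ gives $0\le r(C)\le1-\frac1d$ and $r(C)\le k(C)\le1$.

Let $d=m^2$.
Take $N$ independent observations from $C$ and let $\pi_i$ rank them by their $i$th coordinates.
Almost surely, $S/N^2\to r(C)$ by the Glivenko--Cantelli theorem and the strong law of large numbers, and $2K/N^2\to k(C)$ by the strong law for $U$-statistics.
If $k(C)=1$, then almost surely all pairs are disputed.
Proposition~\ref{prop:DG} therefore gives $k(C)\le\kappa_mr(C)$ whenever $m\ge750$ or $k(C)=1$.
This proves the outer bounds in (a) and (b), and also in (c), since $\Sigma_d\subseteq\Sigma_{(m')^2}$.

Let $d=3$ and let $C_{ij}$ be the bivariate margins of $C$.
The range of three numbers is half the sum of their mutual distances, and two incomparable vectors without ties are discordant in exactly two pairs of coordinates.
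So $r(C)=\frac12\sum_{i<j}r(C_{ij})$ and $k(C)=\frac12\sum_{i<j}k(C_{ij})$, and the bivariate inequality $k\le2r$ passes to $C$.

\emph{Attainment.}
For $a\in[\frac1d,1-\frac1d]$, the function $e(t)=\min\{t,\frac a{1-a}(1-t)\}$ lies in $\EE$ and dominates $\Lambda$, so $\tilde e=\Lambda$.
Proposition~\ref{prop:smallest} gives a copula with $k=1$ and $r=\frac a2+\frac n{2d}$.
Thus $(r,1)\in\Sigma_d$ for $\frac12\le r\le1-\frac1d$.
If $m\ge2$ and $m^2\le d$, then Proposition~\ref{prop:array} with $m_1=m_2=m$ and $0\le a\le\frac12$ adds all points $(r,1)$ with $1/\kappa_m\le r\le\frac12$.

Next let $U_i$ be the fractional part of $V+i/d$.
Its coordinates have range $1-\frac1d$, and two independent copies are comparable exactly when $\lfloor d\cdot V\rfloor=\lfloor d\cdot V'\rfloor$.
So $r=k=1-\frac1d$.
Mixing this copula with one that attains $(1-\frac1d,1)$ gives all points $(1-\frac1d,k)$ with $1-\frac1d\le k\le1$.

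We have now attained the top side and the right side of $Q_d(2)$, and of $Q_d(\kappa_m)$ whenever $4\le m^2\le d$.
As in \cite{FT}, ordinal sums fill in the rest.
Given $\UU$ and $\alpha\in[0,1]$, take $\alpha\UU$ with probability $\alpha$, and otherwise a vector whose coordinates all equal $\alpha+(1-\alpha)V$.
The result has uniform margins, and both $r$ and $k$ are multiplied by $\alpha^2$.
Hence $\Sigma_d$ contains the segment from the origin to each of its points, which proves all remaining inclusions.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Let $c_d$ be the smallest constant such that $k\le c_d\,r$ on $\CC_d$.
The sequence $(c_d)$ is nondecreasing, $c_2=c_3=2$, and $c_d<4$ for all $d$.
Proposition~\ref{prop:array} with a $2\times3$ array gives $c_6\ge\frac{24}{11}$, so the bivariate inequality $k\le2r$ fails in every dimension $d\ge6$.
Since $\kappa_m=4-8/(m+2)$, Theorem~\ref{thm:symmetric}(c) yields
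\[
c_d=4-\frac8{\sqrt d}+O\Bigl(\frac1d\Bigr)\qquad(d\to\infty).
\]
By \eqref{eq:coordinates}, the exact $(\psi,\tau)$-regions converge in the Hausdorff metric to the triangle $\max\{0,4\psi-3\}\le\tau\le\psi$, whereas the exact $(\phi,\tau)$-regions converge to the triangle $0\le\tau\le\phi\le1$.
In high dimensions, a value of $\psi$ near $1$ therefore still forces $\tau$ to be near $1$, while no fixed value $\phi<1$ keeps $\tau$ away from its minimum.

We have not determined $\Sigma_d$ for $d\ge4$ unless $d=m^2$ with $m\ge750$.
This threshold comes from rough estimates, and it would be interesting to know for which small $m$ the equality $\Sigma_{m^2}=Q_{m^2}(\kappa_m)$ holds, starting with $m=2$, and whether $\Sigma_d=Q_d(c_d)$ for every $d$.
We also leave open the joint region of $\psi$, $\tau$ and the symmetrized version of Blomqvist's beta from \cite{Ubed}.

\end{document}
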